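# EXPLICIT IMPROVEMENT OF ALL INADMISSIBLE BARANCHIK ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The mean of $Y\sim N_p(\mu,I)$, $p\ge3$, is estimated under quadratic loss, and $S=\|Y\|^2$. Akai [1] improved $(1-b/S)Y$ by adding a term $g(S)Y/S^r$ with bounded $g$, for integers $r>1$ and $p>4r-2$. Here $b$ is replaced by any locally bounded function $\tau(S)$ that gives finite risk and has a finite limit $b$ at infinity. For real $r>1$ with $b>p-2r$, a term of Akai's form is shown to improve $(1-\tau(S)/S)Y$ for some bounded $g$ if and only if this estimator is not generalized Bayes. The function $g$ is obtained by quadratures after a finite search. Together with Brown's result for the generalized Bayes case, this gives an improvement of every inadmissible Baranchik estimator. For $(1-b/(a+S))Y$ with $a,b>0$, no search is needed. For fixed $p$, $\mu$ and $b\ge p-2$, the largest risk reduction among all estimators dominating it is $\exp\{-4a+O(\log a)\}$ as $a\to\infty$, and the construction attains this order.

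## 1. Introduction

Suppose that $Y$ is observed from $N_p(\mu,I)$, $p\ge3$, and put $S=\|Y\|^2$ and $\lambda=\|\mu\|^2$. Estimators of $\mu$ are compared through

$$R(\delta,\mu)=E\|\delta(Y)-\mu\|^2 .$$

One estimator dominates another if its risk is nowhere larger and somewhere smaller.

Stein [20] introduced the estimators

$$\delta^{a,b}(Y)=\Big(1-\frac{b}{a+S}\Big)Y, \tag{1.1}$$

and James and Stein [11] proved that $\delta^{0,p-2}$ dominates $Y$. Baranchik [3] established the minimaxity of

$$\delta^\tau(Y)=\Big(1-\frac{\tau(S)}{S}\Big)Y \tag{1.2}$$

for nondecreasing $\tau$ with $0\le\tau\le2(p-2)$. Li and Kuo [14], cited in [1] as Tze and Wen, improved the James–Stein estimator by adding a multiple of $Y/S^r$. Akai [1, Theorem 2.1] studied

$$\delta^\tau_g(Y)=\Big(1-\frac{\tau(S)}{S}+\frac{g(S)}{S^r}\Big)Y \tag{1.3}$$

for constant $\tau$. He found bounded monotone functions $g$ for which $\delta_g^\tau$ dominates $\delta^\tau$, provided that $r>1$ is an integer and $p>4r-2$. He also improved (1.1) for $p>6$, with $a$ confined to a bounded range when $b>p-4$.

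Further estimators dominating the James–Stein estimator were found by Guo and Pal [10], Kubokawa [12, 13], Maruyama [15], and Maruyama and Takemura [16, 17]. Shao and Strawderman [18] improved its positive part. Each of these constructions starts from one particular estimator.

For a general estimator, Brown [6] proved that admissibility requires it to be generalized Bayes, but that theorem does not exhibit a better estimator. By the results of Bock [5] and Brown [7], a pointwise comparison of unbiased risk estimates often cannot supply one. For example, this happens for (1.1) when $a>0$ and $b\ge p-2$ (see [15, Theorem 2.1]). Maruyama [15, Section 2] points out that finding an improvement in this situation is in general very difficult.

This paper gives a construction that applies to every measurable $\tau$ such that

$$\tau\text{ is locally bounded on }(0,\infty),\qquad \int_0^1\tau^2(s)s^{p/2-2}ds<\infty,\qquad \lim_{s\to\infty}\tau(s)=b\in\mathbb R. \tag{1.4}$$

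The integral condition says that the risk is finite. All Baranchik estimators satisfy (1.4).

Section 2 contains the main theorem. For real $r>1$ with $b>p-2r$, some estimator (1.3) with bounded $g$ dominates $\delta^\tau$ exactly when $\delta^\tau$ is not generalized Bayes, and a formula for $g$ is given. There is no restriction on $p\ge3$. A second theorem treats corrections of one sign and contains Akai's Theorem 2.1.

Section 3 carries out the construction for (1.1) with arbitrary $a,b>0$.

Section 4 concerns (1.1) with $b\ge p-2$. Corrections of one sign, such as Akai's, can succeed only when $a<b$. Moreover, as $a\to\infty$, the risk reduction of Section 3 has the best exponential order among all dominating estimators. Thus the small size of the gain for large $a$ is unavoidable. The new estimators are not claimed to be admissible.

Some notation and two lemmas are needed. Put

$$m(s)=\exp\Big\{-\int_1^s\frac{\tau(t)}{2t}dt\Big\},\qquad A(s)=s^{p/2-1}m(s),\qquad\text{so that}\quad \frac{A'(s)}{A(s)}=\frac{p-2-\tau(s)}{2s}\ \text{ a.e.} \tag{1.5}$$

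A positive constant factor in $m$ never matters. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $\varphi$ be the $N_p(0,I)$ density. For a nonzero measure $\Pi$ with everywhere finite marginal $m_\Pi(y)=\int\varphi(y-\mu)\Pi(d\mu)$, write $E^y$ for the posterior expectation. The posterior mean is $\delta^\Pi(y)=y+\nabla\log m_\Pi(y)$. An estimator is *generalized Bayes* if it equals some $\delta^\Pi$ almost everywhere. If $\delta^\tau=\delta^\Pi$ a.e., comparison of logarithmic gradients gives $m_\Pi(y)=c\,m(\|y\|^2)$. In that case $\delta^\Pi(y)-y$ is continuous and tends to zero at infinity, so it is bounded.

**Lemma 1.1.** (Stein [21]) Let $\tau$ satisfy (1.4) and let $\psi$ be locally absolutely continuous on $(0,\infty)$. Assume that $E\{\psi^2(S)/S\}<\infty$ and that the positive part of $\psi'(S)$ is integrable. Then

$$R(\delta^\tau,\mu)-R(\delta^{\tau-\psi},\mu)=E\Big\{-\frac{4(A\psi)'(S)}{A(S)}-\frac{\psi^2(S)}{S}\Big\}.$$

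*Proof.* The difference of the losses is $-2\psi\,Y\cdot(Y-\mu)/S+(2\tau\psi-\psi^2)/S$. By (1.5), it is enough to show that

$$E\{\psi\,Y\cdot(Y-\mu)/S\}=E\{2\psi'+(p-2)\psi/S\}.$$

For compactly supported $\psi$ this is integration by parts. In general, apply it to $\zeta_n\psi$, where the smooth cutoffs $\zeta_n$ increase, eventually equal $1$ on each compact set, and satisfy $|\zeta_n'(s)|\le1/s$. Since $E(1/S)<\infty$, the Cauchy–Schwarz inequality gives dominated convergence for all terms except $\zeta_n\psi'$. Monotone convergence applies to the positive and negative parts of that term. ∎

**Lemma 1.2.** Suppose that $\delta^\Pi(y)-y$ is bounded.

(i) For every $c>0$, $\sup_yE^ye^{c\|\mu-y\|}<\infty$.

(ii) Let $\delta$ have bounded risk and let $\Delta(\mu)=R(\delta,\mu)-R(\tilde\delta,\mu)\ge0$ for all $\mu$. Let $0\le k\le1$ be $\Pi$-integrable, and put $\bar k(y)=E^yk(\mu)$ and $v(y)=E^y\{(\mu-\delta^\Pi(y))k(\mu)\}$. Then

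$$\int\Delta k\,d\Pi=\int\Big[\big(\|\delta-\delta^\Pi\|^2-\|\tilde\delta-\delta^\Pi\|^2\big)\bar k+2(\tilde\delta-\delta)\cdot v\Big]m_\Pi\,dy .$$

*Proof.* Part (i) follows from

$$E^ye^{t\cdot(\mu-y)}=e^{\|t\|^2/2}m_\Pi(y+t)/m_\Pi(y)\le e^{\|t\|^2/2+C\|t\|}.$$

For (ii), expand both losses about $\delta^\Pi(y)$ and use Fubini's theorem. ∎

## 2. Generalization of Akai's estimator

Let $s_0\ge0$, where $s_0=0$ is allowed only if $\operatorname{ess\,lim\,sup}_{s\to0}\tau(s)<p$. A measurable function $f$ on $(0,\infty)$ is called a *witness* for $\tau$ if it vanishes on $(0,s_0]$, satisfies $|f(s)|\le Ce^{-cs}$, and

$$Ef(S)\ge0\quad\text{for all }\mu,\qquad\qquad\int_0^\infty f(s)A(s)\,ds<0. \tag{2.1}$$

The next theorem turns a witness into a correction. The correction is a small multiple of a function that may change sign, a device used in [18] for the positive-part estimator.

**Theorem 2.1.** Let $p\ge3$, let $\tau$ satisfy (1.4), and let $r>1$ be real with $b>p-2r$. The following are equivalent.

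(i) $\delta^\tau$ is not generalized Bayes.

(ii) $\tau$ has a witness.

(iii) $\delta^\tau_g$ dominates $\delta^\tau$ for some bounded measurable $g$.

Under (i), a witness is given by (2.4) or (2.6) below.

Given any witness $f$, let $w$ be a measurable function that vanishes on $(0,s_0]$ and for which $(1+s)^rw(s)$ lies between two positive constants on $(s_0,\infty)$. Put

$$\kappa=\frac{\int_0^\infty wA}{-\int_0^\infty fA},\qquad \psi(s)=\frac1{A(s)}\int_s^\infty\{w(t)+\kappa f(t)\}A(t)\,dt,\qquad M=\sup_{s>s_0}\frac{\psi^2(s)}{s\,w(s)}. \tag{2.2}$$

Then $0<M<\infty$. For $0<\varepsilon<4/M$, the function $g(s)=\varepsilon s^{r-1}\psi(s)$ is bounded and

$$R(\delta^\tau,\mu)-R(\delta^\tau_g,\mu)\ge\varepsilon(4-\varepsilon M)\,Ew(S)>0\qquad\text{for all }\mu. \tag{2.3}$$

Moreover, $w$ and $\varepsilon$ can be chosen so that $g$ has any prescribed positive limit at infinity.

*Proof.* (a) *Inequality (2.3), and hence (ii) implies (iii).* Choose $b'\in(p-2r,b)$. By (1.5), $A(t)/A(s)\le(t/s)^{(p-2-b')/2}$ for $t\ge s$ and large $s$. Since $|w(t)|+|f(t)|\le Ct^{-r}$, the integrals in (2.2) converge at infinity, and

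$$|\psi(s)|\le Cs^{1-r}\int_1^\infty x^{(p-2-b')/2-r}dx\le Cs^{1-r}\qquad\text{for large }s.$$

Also $\psi(s)>0$ for large $s$, because $f$ decays exponentially.

If $s_0=0$, then $\tau\le p'$ a.e. near zero for some $p'<p$. Hence $A(t)/A(s)\le(t/s)^{(p-2-p')/2}$ for $t\le s$ and small $s$, which gives $\int_0^sA\le CsA(s)$. The integrals therefore converge at zero as well. By the choice of $\kappa$,

$$\psi(s)=-\frac1{A(s)}\int_0^s(w+\kappa f)A .$$

So $\psi$ vanishes on $(0,s_0]$, and $\psi(s)=O(s)$ at zero if $s_0=0$.

The ratio defining $M$ is thus locally bounded, is $O(s^{1-r})$ at infinity, and is $O(s)$ at zero when $s_0=0$. It follows that $0<M<\infty$. The same estimates show that $g$ is bounded and that

$$\psi'=-(w+\kappa f)-\psi A'/A=O(1+|\tau|).$$

This is integrable by (1.4), so Lemma 1.1 applies to $\varepsilon\psi$. It gives

$$R(\delta^\tau,\mu)-R(\delta^\tau_g,\mu)=4\varepsilon Ew(S)+4\varepsilon\kappa Ef(S)-\varepsilon^2E\{\psi^2(S)/S\}.$$

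The middle term is nonnegative and $\psi^2/s\le Mw$. This proves (2.3).

(b) *The limit of $g$.* If $s^rw(s)\to w_\infty$, dominated convergence gives

$$s^{r-1}\psi(s)\to\frac{2w_\infty}{b-p+2r}.$$

It suffices to find, for each $w_\infty>0$, such a $w$ with $M<4$, and then to take $\varepsilon=1$.

For $d\ge0$ let $w_d(s)=(1+s)^{-r}\mathbf 1\{s>\max(d,s_0)\}$. Define $\kappa_d$ and $\psi_d$ from $w_d$ by (2.2), and put $M_d=\sup_{s>s_0}\psi_d^2/(sw_0)$. Since $|w_d+\kappa_df|\le w_0+\kappa_0|f|$, the estimates of (a) at zero and infinity hold uniformly in $d$. On compact sets, $\psi_d\to0$ uniformly as $d\to\infty$. Hence $M_d\to0$.

Fix $0<\eta<\min(w_\infty,1/M_0)$ and take $w=\eta w_0+(w_\infty-\eta)w_d$. As $\psi$ is linear in $w$,

$$M\le2\eta M_0+2w_\infty^2M_d/\eta<4$$

for large $d$.

(c) *(i) implies (ii).* Put $H(s)=e^{s/2}m(s)$, so that $(\log H)'=(s-\tau(s))/(2s)$ a.e. Let $P(x)=\sum_jP_jx^j$ be a polynomial that is nonnegative on $[1,\infty)$. For $\rho>1$ and a bounded interval $\mathcal I=(s_0,s_1)$, define

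$$f(s)=e^{s/2}\sum_jP_j\,\rho^{-jp/2}\,\mathbf 1\{s\in\rho^j\mathcal I\}. \tag{2.4}$$

For any $K$ for which the integrals exist, a change of variable gives

$$\int_0^\infty f(s)K(s)s^{p/2-1}e^{-s/2}ds=\int_{\mathcal I}\sum_jP_jK(\rho^js)\,s^{p/2-1}ds. \tag{2.5}$$

For $K(s)=s^k$, $k=0,1,\dots$, the right side is a positive multiple of $P(\rho^k)\ge0$. The law of $S$ is a Poisson mixture of the laws $\chi^2_{p+2k}$, so $Ef(S)\ge0$ for all $\mu$. For $K=H$, the left side of (2.5) is $\int fA$. There are now two cases.

*Case 1: $\tau(s)>s$ on a set of positive measure.* The continuous function $H$ is then not nondecreasing. Hence there are $\rho>1$ and $\mathcal I$, with $s_0>0$, such that $H(\rho s)<H(s)$ on $\mathcal I$. With $P(x)=x-1$, the function (2.4) is a witness.

*Case 2: $\tau(s)\le s$ a.e.* Take $s_0=0$. With $L_k^{(p/2-1)}$ denoting the Laguerre polynomials, put

$$\ell_k(s)=(-1)^kk!\,e^{-s/2}L_k^{(p/2-1)}(s),\qquad \nu_k=\int_0^\infty\ell_kA .$$

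The Laguerre generating function reads

$$e_t(s):=(1+t)^{-p/2}\exp\Big\{-\frac{1-t}{1+t}\cdot\frac s2\Big\}=\sum_{k\ge0}\ell_k(s)\frac{t^k}{k!},\qquad|t|<1 .$$

For $t$ in a compact subset of the complex unit disc, $|e_t(s)|\le Ce^{-cs}$. Thus $Ee_t(S)$ and $\int e_tA$ are analytic in the disc and may be differentiated under the integral. A Gaussian integration gives $Ee_t(S)=2^{-p/2}e^{-(1-t)\lambda/4}$. Consequently

$$E\ell_k(S)=2^{-p/2}(\lambda/4)^ke^{-\lambda/4},\qquad\int_0^\infty e_tA=\sum_{k\ge0}\nu_k\frac{t^k}{k!}.$$

Examine the Hankel matrices $(\nu_{i+j+l})_{0\le i,j\le n}$, $l=0,1$, for $n=0,1,2,\dots$ in turn. Suppose that one of them is not positive semidefinite. Choose real $c_i$ with $\sum c_ic_j\nu_{i+j+l}<0$, and put

$$f(s)=\sum_{i,j=0}^nc_ic_j\,\ell_{i+j+l}(s). \tag{2.6}$$

Then $\int fA<0$. With $x=\lambda/4$,

$$Ef(S)=2^{-p/2}e^{-x}x^l\Big(\sum_ic_ix^i\Big)^2\ge0,$$

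so $f$ is a witness.

It remains to show that the search stops under (i). Suppose that all the matrices are positive semidefinite. By Stieltjes' theorem [19], there is then a measure $\sigma$ on $[0,\infty)$ with moments $\nu_k$. Monotone convergence gives $\int e_tA=\int e^{tx}\sigma(dx)$ for $0\le t<1$. Let $\Pi$ be the rotation invariant measure whose image under $\mu\mapsto\lambda/4$ is $2^{p/2}e^x\sigma(dx)$. By Tonelli's theorem,

$$\int e_t(\|y\|^2)\,m_\Pi(y)\,dy=\int e^{tx}\sigma(dx)=\int_0^\infty e_tA,\qquad0\le t<1 .$$

Uniqueness of Laplace transforms yields $m_\Pi(y)=c\,m(\|y\|^2)$ a.e. The set where $m_\Pi$ is finite is convex, so it is all of $\mathbb R^p$. Therefore $\delta^\tau=\delta^\Pi$ a.e., contrary to (i).

(d) *(iii) implies (i).* Suppose that $\delta^\tau=\delta^\Pi$ a.e., that $g$ is bounded, and that $\delta_g^\tau$ has nowhere larger risk. Put $\gamma=\delta_g^\tau-\delta^\tau$. Apply Lemma 1.2 with $k(\mu)=e^{-\|\mu\|/n}$.

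By part (i) of that lemma, $\bar k(y)\le Ce^{-\|y\|/n}$. Since $m_\Pi(y)=\|y\|^{-b+o(1)}$ at infinity, $\int k\,d\Pi=\int\bar k\,m_\Pi\,dy$ is finite. Furthermore,

$$v(y)=E^y\{(\mu-\delta^\Pi(y))(k(\mu)-k(y))\},\qquad |k(\mu)-k(y)|\le n^{-1}k(y)\|\mu-y\|e^{\|\mu-y\|}.$$

Hence $\|v(y)\|\le Cn^{-1}e^{-\|y\|/n}$, with $C$ independent of $n$. Part (ii) of the lemma gives

$$\int\|\gamma\|^2\,\bar k\,m_\Pi\,dy\le\frac Cn\int\|\gamma\|\,m_\Pi\,e^{-\|y\|/n}dy .$$

The function $\gamma$ is locally integrable, because both risks are finite. At infinity,

$$\|y\|^{p-1}\|\gamma(y)\|\,m_\Pi(y)\le C\|y\|^{p-2r-b+o(1)}\to0 .$$

So the right side of the integral inequality tends to zero as $n\to\infty$, while $\bar k\uparrow1$. Thus $\gamma=0$ a.e., and there is no domination. ∎

The equivalence does not extend to $b<p-2r$, where every $\delta^\tau$ satisfying (1.4) can be improved with bounded $g$. Indeed, take $w=(1+s)^{-r}\mathbf 1\{s>1\}$ and $\psi=-A^{-1}\int_0^swA$. Then (1.5) gives $\psi=O(s^{1-r})$, and (2.3) follows as before.

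**Corollary 2.1.** Let $\tau$ satisfy (1.4) and let $\delta^\tau$ be inadmissible. If $\delta^\tau$ is not generalized Bayes, it is dominated by the estimators of Theorem 2.1 for every $r>\max\{1,(p-b)/2\}$. Otherwise it is dominated by $\delta^{\tau-\psi}$, where

$$\psi(s)=-\Big\{A(s)\int_s^\infty\frac{dt}{2tA(t)}\Big\}^{-1}.$$

*Proof.* The first case is Theorem 2.1. The second is known [6, 9] and is recalled for completeness. Brown [6] proved that a spherically symmetric generalized Bayes estimator with bounded $\delta^\Pi(y)-y$ is admissible if $\int_1^\infty dt/\{tA(t)\}=\infty$. So this integral is finite. Here $\tau$ is essentially bounded, and restricting the integral to $(s,2s)$ shows that $\psi$ is bounded. Differentiation gives $-4(A\psi)'/A=2\psi^2/s$, so $\psi'=O(1/s)$. By Lemma 1.1, the risk reduction is $E\{\psi^2(S)/S\}>0$. ∎

Akai's corrections have one sign. For these there is a direct criterion, which uses the reduction to $\mu=0$ by the covariance inequality found in [16].

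**Theorem 2.2.** Let $\tau$ be bounded and nondecreasing with limit $b$, let $r>1$ be real, and let $W\sim\chi^2_p$. Let $g$ be bounded and locally absolutely continuous, with $E\{|g(W)|W^{1-2r}\}<\infty$. Assume one of the following.

(i) $g>0$ and $g(s)s^{-\beta}$ is nonincreasing for some $\beta\ge0$. In this case put $B(s)=\tau(s)-p+2r-2\beta$.

(ii) $g<0$ and $g$ is nonincreasing. In this case put $B(s)=p-2r-b$.

Then $\delta_g^\tau$ dominates $\delta^\tau$ if

$$\sup|g|\le\frac{2E\{|g(W)|B(W)W^{-r}\}}{E\{|g(W)|W^{1-2r}\}}. \tag{2.7}$$

*Proof.* The function $\psi=gs^{1-r}$ satisfies $\psi'\le C|g|s^{-r}$, so Lemma 1.1 applies. Its integrand is

$$-\frac{4g'}{s^{r-1}}+\frac{2(\tau-p+2r)g}{s^r}-\frac{g^2}{s^{2r-1}}\ \ge\ \frac{|g|}{s^r}\Big\{2B(s)-\frac{\sup|g|}{s^{r-1}}\Big\}.$$

The expression in braces is strictly increasing. By (2.7), it has nonnegative mean under the $\chi^2_p$ law weighted by $|g|s^{-r}$. The density of $S$ relative to $\chi^2_p$ is constant for $\mu=0$ and strictly increasing for $\mu\ne0$. By the covariance inequality, the risk reduction is nonnegative, and it is positive for $\mu\ne0$. ∎

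If $|g|$ is nondecreasing and $p>4r-2$, the covariance inequality also gives

$$\frac{E\{|g(W)|W^{-r}\}}{E\{|g(W)|W^{1-2r}\}}\ge\frac{EW^{-r}}{EW^{1-2r}}=\frac{2^{r-1}\Gamma(p/2-r)}{\Gamma(p/2-2r+1)}.$$

Akai's Theorem 2.1 follows on taking $\tau\equiv b$ and $\beta=1/\alpha$ in his notation.

The following examples illustrate Theorem 2.1.

**Example 2.1.** Let $\tau\equiv b>0$. Then $H$ decreases on $(0,b)$, so (2.4) is a witness with $P(x)=x-1$, $\rho=2$ and $\mathcal I=(b/4,b/2)$. This gives estimators of Akai's form for every $p\ge3$ and every real $r>1$ with $b>p-2r$. The limit of $g$ can be arbitrarily large.

**Example 2.2.** Let $\tau(s)=\min(s,b)$ with $b>0$, which gives the positive-part estimator. Here $H$ is constant on $(0,b]$ and strictly increasing afterwards. Put

$$D_j=\int_0^{b/2}\{H(2^{j+1}s)-H(2^js)\}s^{p/2-1}ds,$$

so that $D_0=0$ and $D_1,D_2>0$. In (2.4) take $\rho=2$, $\mathcal I=(0,b/2)$ and $P(x)=(x-1)(x-t)^2$ with $t=D_2/D_1$. By (2.5),

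$$\int fA=D_2-2tD_1+t^2D_0=-D_2<0 .$$

For $b=p-2$ and any $r>1$, take $w=(1+s)^{-r}$ and $\varepsilon=2/M$. By (2.3) and Jensen's inequality, the risk of the positive-part James–Stein estimator is reduced by at least $(4/M)(1+p+\lambda)^{-r}$.

**Example 2.3.** Maruyama [15] asked whether the estimators determined by

$$m(s)=F(\alpha s/2)^{1/\alpha},\qquad F(z)=\int_0^1t^{q-1}e^{-tz}dt,\qquad q=\alpha(p/2-1),\quad\alpha>1,$$

are admissible. They dominate the James–Stein estimator and satisfy (1.4) with $b=p-2$.

If one of them were generalized Bayes, $m_\Pi(x,0,\dots,0)$ would be an even entire function of $x$. Then $m$ would be entire, and all residues of $m'/m$ would be integers. The entire function $F$ has order at most one, and $F(z)\sim\Gamma(q)z^{-q}$ as $z\to+\infty$. By Hadamard's factorization theorem it has a zero. This zero is simple, since $zF'+qF=e^{-z}$. Hence $m'/m$ has a residue $1/\alpha$, a contradiction.

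So all these estimators are inadmissible, and Theorem 2.1 constructs estimators dominating them.

## 3. Estimators dominating $\delta^{a,b}(Y)$

Let $a,b>0$. For (1.1) we have $\tau(s)=bs/(a+s)$, and we may take

$$m(s)=(1+s/a)^{-b/2}=Ee^{-Ts/2},\qquad aT\sim\chi^2_b. \tag{3.1}$$

Let $U$ be uniform on the unit sphere of $\mathbb R^p$, and put

$$j(x)=E\cos(xU_1)=\Gamma(p/2)(2/x)^{p/2-1}J_{p/2-1}(x),$$

where $J$ is the Bessel function. For $p=3$, $j(x)=\sin x/x$.

**Theorem 3.1.** Let $p\ge3$, $a>0$, $b>0$ and $r>\max\{1,(p-b)/2\}$. Put

$$u=\frac1a,\qquad Q=\frac{2(1+3a)^{p/2}}{\Pr(2a\le\chi^2_b\le3a)},\qquad\omega=\{2(1+u)(2+u)\log Q\}^{1/2}.$$

Then

$$f(s)=e^{-us/2}\{1-Q^{2+u}j(\omega\sqrt s)\} \tag{3.2}$$

is a witness with $s_0=0$. With $w(s)=(1+s/a)^{-r}$ and $\varepsilon=2/M$, the estimator of Theorem 2.1 satisfies

$$R(\delta^{a,b},\mu)-R(\delta^\tau_g,\mu)\ge\frac{c}{a\,Q^{4+2u}}\Big(1+\frac{p+\lambda}{a}\Big)^{-r} \tag{3.3}$$

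for all $\mu$, where $c>0$ depends only on $p$, $b$ and $r$.

*Proof.* The function $e^{-u\|y\|^2/2}\varphi(y-\mu)$ is proportional to the density of $N_p(\mu/(1+u),I/(1+u))$. Use the characteristic function of this law, together with $j(\omega\|y\|)=Ee^{i\omega U\cdot y}$ and $Q^{2+u}=e^{\omega^2/(2(1+u))}$. This gives

$$Ef(S)=E\{e^{-uS/2}\}\Big\{1-j\Big(\frac{\omega\sqrt\lambda}{1+u}\Big)\Big\}\ge0 .$$

In the same way, with $c_p=2^{p/2}\Gamma(p/2)$,

$$\int_0^\infty f(s)e^{-ts/2}s^{p/2-1}ds=c_p(t+u)^{-p/2}\big\{1-Q^{2+u}e^{-\omega^2/(2(t+u))}\big\}.$$

The subtracted term in braces is positive, and it is at least $Q$ when $t\ge2$. Averaging over $T$ and using (3.1),

$$\int_0^\infty fA\le c_p\big\{u^{-p/2}-(3+u)^{-p/2}Q\Pr(2\le T\le3)\big\}=-c_pa^{p/2}.$$

Hence $f$ is a witness.

In the rest of the proof, constants depend only on $p$, $b$ and $r$. The substitution $s=ax$ gives $\int wA=Ca^{p/2}$. Therefore $\kappa\le C$ and $|w+\kappa f|\le CQ^{2+u}w$. Use the integral over $(0,s)$ for $\psi$ when $s\le a$, and the integral over $(s,\infty)$ otherwise. The same substitution gives

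$$|\psi(ax)|\le CaQ^{2+u}\min(x,x^{1-r}).$$

Thus $M\le CaQ^{4+2u}$. Now (3.3) follows from (2.3) and Jensen's inequality. ∎

## 4. Comparison of $\delta^{a,b}(Y)$ with all its dominating estimators

In this section $b\ge p-2$, and $\tau$, $m$ and $T$ are as in Section 3. The tool is a quantitative form of Blyth's method [4], with the squared cutoffs of Brown and Hwang [8].

**Lemma 4.1.** Suppose that $\delta^\Pi(y)-y$ is bounded and $m_\Pi(y)\le C(1+\|y\|)^{2-p}$. Let $\delta$ have bounded risk, and let $\Delta(\mu)=R(\delta,\mu)-R(\tilde\delta,\mu)\ge0$ for all $\mu$. Then

$$\int\Delta\,d\Pi+\int\|\tilde\delta-\delta^\Pi\|^2m_\Pi\,dy\le\int\|\delta-\delta^\Pi\|^2m_\Pi\,dy. \tag{4.1}$$

*Proof.* Denote the right side by $X$, which may be assumed finite. Apply Lemma 1.2 with $k=h^2$, where

$$h(\mu)=\Big(1-\frac{\log(1+\|\mu\|)}{\log n}\Big)_+$$

and $n$ is large enough that $\bar k>0$. Completing the square gives

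$$\int\Delta k\,d\Pi+\int\Big\|\tilde\delta-\delta^\Pi-\frac v{\bar k}\Big\|^2\bar k\,m_\Pi=\int\Big\|\delta-\delta^\Pi-\frac v{\bar k}\Big\|^2\bar k\,m_\Pi\le(\sqrt X+\sqrt{\eta_n})^2,$$

where $\eta_n=\int\|v\|^2\bar k^{-1}m_\Pi\,dy$. As $n\to\infty$, $k\uparrow1$, $\bar k\to1$ and $v\to0$ pointwise. By Fatou's lemma it is enough to prove that $\eta_n\to0$.

Let $\mu$ and $\mu^*$ be independent draws from the posterior. Then $v=\frac12E^y\{(\mu-\mu^*)(h^2(\mu)-h^2(\mu^*))\}$, and the Cauchy–Schwarz inequality gives

$$\|v\|^2/\bar k\le E^y\{\|\mu-\mu^*\|^2(h(\mu)-h(\mu^*))^2\}.$$

For all $y$,

$$|h(\mu)-h(y)|\le\frac{(1+\|\mu-y\|)^2}{(1+\|y\|)\log n}.$$

For $\|y\|>2n$, the left side is also at most $4\|\mu-y\|^2/\|y\|^2$. By Lemma 1.2(i),

$$\eta_n\le\frac C{(\log n)^2}\int_{\|y\|\le2n}\frac{dy}{(1+\|y\|)^p}+C\int_{\|y\|>2n}\frac{dy}{\|y\|^{p+2}}\to0 .\qquad ∎$$

Both theorems below use the prior density

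$$\pi_0(\mu)=E\Big[(1-T)^{-p/2}\exp\Big\{-\frac{T\|\mu\|^2}{2(1-T)}\Big\};\ T\le\tfrac12\Big]. \tag{4.2}$$

By Gaussian convolution, its marginal is $m_0(\|y\|^2)$, where $m_0(s)=E[e^{-Ts/2};T\le\frac12]\le m(s)$.

**Theorem 4.1.** Let $a>0$ and $b\ge p-2$. There is a measurable $\psi$, either everywhere nonnegative or everywhere nonpositive, such that $\delta^{\tau-\psi}$ dominates $\delta^{a,b}$ if and only if $a<b$.

*Proof.* If $a<b$, the factor $1-b/(a+S)$ is negative with positive probability. Replacing such a factor by its positive part gives a dominating estimator [2], and this corresponds to $\psi=(\tau-s)_+$.

Let $a\ge b$. The factor is now nonnegative, so any $\psi\ge0$ that is not zero a.e. increases the risk at $\mu=0$.

Suppose that $\psi\le0$. The prior (4.2) gives the estimator $\delta^{\tau_0}$ with

$$\tau_0(s)/s=E[Te^{-Ts/2};T\le\tfrac12]/m_0(s),\qquad\text{whereas}\qquad \tau(s)/s=E[Te^{-Ts/2}]/m(s).$$

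Conditioning on $T\le\frac12$ lowers a mean, so $0\le\tau_0\le\tau$. Since $m_0\le m$, we also have $(\tau-\tau_0)/s\le e^{-s/4}E(T)/m(s)$. Hence Lemma 4.1 applies with $\delta=\delta^{a,b}$, and the right side of (4.1) is finite. However,

$$\|\delta^{\tau-\psi}-\delta^{\tau_0}\|=\|\delta^{a,b}-\delta^{\tau_0}\|+|\psi(S)|/\sqrt S .$$

So (4.1) can hold for $\tilde\delta=\delta^{\tau-\psi}$ only if $\psi=0$ a.e. ∎

Let $G(a,\mu)$ be the supremum of $R(\delta^{a,b},\mu)-R(\tilde\delta,\mu)$ over all estimators $\tilde\delta$ that dominate $\delta^{a,b}$. No symmetry of $\tilde\delta$ is assumed.

**Theorem 4.2.** Let $p\ge3$ and $b\ge p-2$. There are constants $a_0$ and $C$, depending only on $p$ and $b$, such that

$$(a+\lambda)^{-C}e^{-4a}\le G(a,\mu)\le(a+\lambda)^{C}e^{-4a}$$

for all $a\ge a_0$ and all $\mu$. The estimator of Theorem 3.1 with $r=2$ achieves the lower bound for all $\mu$ simultaneously.

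*Proof.* Let $a\ge4$. Then $\Pr(2a\le\chi_b^2\le2a+1)\ge ca^{-1}e^{-a}$. Hence $Q\le Ca^{p/2+1}e^a$ and $Q^{2u}\le C$. The lower bound follows from (3.3).

For the upper bound, fix $\mu_0$. A prior with an atom at $\mu_0$, and with marginal very close to $m$, will be constructed by the standard device of truncated Fourier deconvolution.

Write $\langle x\rangle=1+\|x\|^2$, fix an integer $N\ge b+p$, and put $\hat F(\xi)=\int e^{-i\xi\cdot x}F(x)dx$. For a Schwartz function $F$, Fourier inversion and integration by parts give

$$\langle x\rangle^N\big(|F(x)|+\|\nabla F(x)\|\big)\le C\max_{|\alpha|\le2N}\int(1+\|\xi\|)\,|\partial^\alpha\hat F(\xi)|\,d\xi. \tag{4.3}$$

All constants below are independent of $a$ and $\mu_0$.

(a) *The two parts of $m$.* Restricting (4.2) to $aT\le1/\langle\mu\rangle$ gives

$$\pi_0(\mu)\ge e^{-1}\Pr(\chi^2_b\le1/\langle\mu\rangle)\ge c\langle\mu\rangle^{-b/2}. \tag{4.4}$$

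The part of $m$ not produced by $\pi_0$ is $m_1(y)=E[e^{-T\|y\|^2/2};T>\frac12]$. Its transform is

$$\hat m_1(\xi)=Ca^{b/2}\int_{1/2}^\infty t^{(b-p)/2-1}\exp\Big\{-\frac{at}2-\frac{\|\xi\|^2}{2t}\Big\}dt .$$

Put $q(\xi)=\max(\sqrt a\|\xi\|,a/4)$. For $t\ge\frac12$ we have $at/2+\|\xi\|^2/(2t)\ge\max(q(\xi),t)$. Differentiating under the integral and splitting it at $t=q(\xi)$ gives

$$|\partial^\alpha\hat m_1(\xi)|\le a^C(1+\|\xi\|)^Ce^{-q(\xi)},\qquad|\alpha|\le2N. \tag{4.5}$$

(b) *The prior.* Let $K\ge1$ be a constant to be fixed shortly. Put

$$\eta=\frac{K\log a}{\sqrt a},\qquad\omega_0=2\sqrt a-2\eta,\qquad\theta=a^{-K}\langle\mu_0\rangle^{-N},$$

and take $a$ so large that $\eta\le\frac12$. Let $\zeta(\xi)=\zeta_0((\|\xi\|-\omega_0)/\eta)$, where $\zeta_0$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define the real Schwartz function $\pi_1$ by

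$$\hat\pi_1(\xi)=\zeta(\xi)\big\{e^{\|\xi\|^2/2}\hat m_1(\xi)-\theta e^{-i\xi\cdot\mu_0}\big\}.$$

Since $\eta\ge a^{-1/2}$, the derivatives of $\zeta$ up to order $2N$ are bounded by $a^C$, with $C$ independent of $K$. Those of $\theta e^{-i\xi\cdot\mu_0}$ are bounded by $a^{-K}$.

On the support of $\zeta$ we have $\|\xi\|\le2\sqrt a-\eta$. If $\|\xi\|\le\sqrt a/2$, then $\|\xi\|^2/2-q(\xi)\le-a/8$. Otherwise

$$\|\xi\|^2/2-q(\xi)\le-\tfrac12\|\xi\|(2\sqrt a-\|\xi\|)\le-\sqrt a\,\eta/4 .$$

In both cases $e^{\|\xi\|^2/2-q(\xi)}\le a^{-K/4}$. By (4.3) and (4.5),

$$|\pi_1(\mu)|\le a^{C_1-K/4}\langle\mu\rangle^{-N},$$

where $C_1$ does not depend on $K$. Fix $K=4(C_1+1)$. By (4.4), $|\pi_1|\le\pi_0$ for large $a$. Let $\Pi$ be the nonnegative measure with density $\pi_0+\pi_1$ and an additional atom of mass $\theta$ at $\mu_0$.

(c) *The error in the marginal.* The function $\mathcal E(y)=m_\Pi(y)-m(\|y\|^2)$ has transform

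$$\hat{\mathcal E}(\xi)=(1-\zeta(\xi))\big\{\theta e^{-i\xi\cdot\mu_0-\|\xi\|^2/2}-\hat m_1(\xi)\big\}.$$

This vanishes for $\|\xi\|\le\omega_0$. If $\|\xi\|=\omega_0+z$ with $z\ge0$, then both $q(\xi)$ and $\|\xi\|^2/2$ are at least $2a-4K\log a+z$. Hence (4.3) and (4.5) give

$$|\mathcal E(y)|+\|\nabla\mathcal E(y)\|\le a^Ce^{-2a}\langle y\rangle^{-N}.$$

We have $m(\|y\|^2)\ge\langle y\rangle^{-b/2}$ and $\|\nabla\log m(\|y\|^2)\|\le b$. So $m/2\le m_\Pi\le2m$ for large $a$. It follows that

$$\delta^\Pi-\delta^{a,b}=\frac{\nabla\mathcal E-\mathcal E\,\nabla\log m}{m_\Pi}$$

is bounded, and that

$$\int\|\delta^{a,b}-\delta^\Pi\|^2m_\Pi\,dy\le a^Ce^{-4a}\int\langle y\rangle^{b/2-2N}dy\le a^{C}e^{-4a}.$$

Since $b\ge p-2$, Lemma 4.1 applies. For every $\tilde\delta$ dominating $\delta^{a,b}$,

$$\theta\,\Delta(\mu_0)\le\int\Delta\,d\Pi\le a^Ce^{-4a}.$$

Therefore $G(a,\mu_0)\le a^{C+K}\langle\mu_0\rangle^Ne^{-4a}$, which is the upper bound. ∎

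The condition $b\ge p-2$ cannot be dropped from Theorem 4.2. For $0<b<p-2$, Lemma 1.1 shows that $\delta^{a,p-2}$ improves on $\delta^{a,b}$ by at least $(p-2-b)^2E\{1/(a+S)\}$, which is of order $1/a$.

## REFERENCES

[1] Akai, T. (1987). Further generalization of Stein estimators, *Keio Sci. Tech. Rep.*, **40**, 41–54.

[2] Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution, Technical Report 51, Department of Statistics, Stanford University.

[3] Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution, *Ann. Math. Statist.*, **41**, 642–645.

[4] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility, *Ann. Math. Statist.*, **22**, 22–42.

[5] Bock, M. E. (1988). Shrinkage estimators: pseudo-Bayes rules for normal mean vectors, *Statistical Decision Theory and Related Topics IV*, Vol. 1, Springer, 281–297.

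[6] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems, *Ann. Math. Statist.*, **42**, 855–903.

[7] Brown, L. D. (1988). The differential inequality of a statistical estimation problem, *Statistical Decision Theory and Related Topics IV*, Vol. 1, Springer, 299–324.

[8] Brown, L. D., and Hwang, J. T. (1982). A unified admissibility proof, *Statistical Decision Theory and Related Topics III*, Vol. 1, Academic Press, 205–230.

[9] DasGupta, A., and Strawderman, W. E. (1997). All estimates with a given risk, Riccati differential equations and a new proof of a theorem of Brown, *Ann. Statist.*, **25**, 1208–1221.

[10] Guo, Y. Y., and Pal, N. (1992). A sequence of improvements over the James–Stein estimator, *J. Multivariate Anal.*, **42**, 302–317.

[11] James, W., and Stein, C. (1961). Estimation with quadratic loss, *Proc. Fourth Berkeley Symp. Math. Statist. Prob.*, **1**, 361–379.

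[12] Kubokawa, T. (1991). An approach to improving the James–Stein estimator, *J. Multivariate Anal.*, **36**, 121–126.

[13] Kubokawa, T. (1994). A unified approach to improving equivariant estimators, *Ann. Statist.*, **22**, 290–299.

[14] Li, T. F., and Kuo, W. H. (1982). Generalized James–Stein estimators, *Comm. Statist. A*, **11**, 2249–2257.

[15] Maruyama, Y. (2007). Some notes on improving upon the James–Stein estimator, arXiv:math/0701206.

[16] Maruyama, Y., and Takemura, A. (2025). A new perspective on dominating the James–Stein estimator, arXiv:2509.17504.

[17] Maruyama, Y., and Takemura, A. (2026). Improving the James–Stein estimator via q-number shrinkage, arXiv:2609.39614.

[18] Shao, P. Y.-S., and Strawderman, W. E. (1994). Improving on the James–Stein positive-part estimator, *Ann. Statist.*, **22**, 1517–1538.

[19] Shohat, J. A., and Tamarkin, J. D. (1943). *The Problem of Moments*, American Mathematical Society.

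[20] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution, *Proc. Third Berkeley Symp. Math. Statist. Prob.*, **1**, 197–206.

[21] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution, *Ann. Statist.*, **9**, 1135–1151.
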